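# Constructing a generalized Hessian, and its higher-order analogues, from directional derivatives for functions of two variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Yuan showed that four directional derivatives of a bivariate Lipschitz function determine a Clarke subgradient. It is shown here that the same phenomenon occurs at every order. For a bivariate function with a Lipschitz gradient, six second-order directional derivatives determine an element of Clarke's generalized Hessian, and the seven-point finite-difference Hessian can converge only to such an element. At order $k$, an explicit formula uses $2k+2$ directional derivatives, and no deterministic algorithm can always use fewer. No finite number suffices for vector-valued bivariate functions, or for three or more variables. In any dimension, however, the formula remains valid almost everywhere on certain subspaces of codimension two, and these subspaces are characterized. The main tool is an interpolation theorem: every trigonometric interpolant of a smooth periodic function is a convex combination of its osculating trigonometric polynomials. As a geometric consequence, the incircle of any triangle circumscribed about an oval is an average of the oval's osculating circles.

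## 1 Introduction

Squared distances, Moreau envelopes and many penalty functions have Lipschitz gradients but are not twice differentiable. Their second-order behavior is described by the generalized Hessian [10], which is Clarke's generalized Jacobian [5] of the gradient. Semismooth Newton methods [17] need one element of this set at each iteration, and the set also appears in recent work on the complexity of second-order optimization [7]. Analogous sets are defined at every order [15].

Finding one element can be difficult. Lexicographic differentiation [16] of the gradient succeeds when the gradient is piecewise differentiable [12]. In general it requires repeated directional differentiation, and its standard guarantee is only membership in the plenary hull of the generalized Jacobian [11], which may be a larger set. Finite-difference Hessians are easy to compute, but their error bounds [3, 9] assume more than two derivatives.

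At first order, Khan and Yuan [13] found a simple solution for functions of two variables. They combined the directional derivatives along $\pm e_1$ and $\pm e_2$ into a *compass difference*, and proved that it is always a Clarke subgradient. This article asks whether that is a fact about first derivatives, or the first case of a fact about derivatives of all orders.

The original argument does not settle this question. It separates the candidate from Clarke's set by a linear functional, and then applies a mean-value theorem along lines. This works because every linear functional of a gradient is a derivative along a line. A linear functional of a Hessian may instead be the Laplacian or a mixed derivative. Nor can the gradient be treated as an arbitrary vector-valued function, since no finite formula works for such functions (Theorem 3.8).

Nevertheless, the result extends to every order $k$. Take any $k+1$ lines through a point of the plane, symmetrize the two $k$th-order directional derivatives along each line, and interpolate these values by a homogeneous polynomial. Theorem 3.5 shows that the resulting tensor belongs to the generalized $k$th derivative itself, with no enlargement of that set. Theorem 3.7 gives the corresponding statement in $n$ variables, which appears to be new even for $k=1$. Theorem 3.8 determines how many evaluations are needed for every order and all dimensions of domain and range.

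The closest earlier work is [13], which contains the case $k=1$ of the planar formula for directionally differentiable functions. It also gives examples showing that three evaluations are too few and that the formula fails in three variables. Audet and Hare [2] reconstruct polyhedral subdifferentials from directional derivatives, again at first order.

The interpolation result used here, Theorem 3.2, has several relatives. Kergin's interpolant [8] has a mean-value property for all homogeneous constant-coefficient operators up to its degree, but it is built from integrals of derivatives. Families of osculating polynomials are studied in [6]. The nearest relative is the theorem of Little, Shapiro and Anisov [14, 18, 1] that a closed convex curve in projective space stays convex when deformed through closed nondegenerate curves. That theorem suggests another route to Theorem 3.2, but the proof below does not use it. To our knowledge, the convex-hull statement and its consequences for nonsmooth functions have not appeared before.

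Section 2 collects definitions, Section 3 contains the results and their proofs, and Section 4 gives counterexamples and applications.

## 2 Mathematical background

Throughout, $k\ge1$ is an integer, $X\subset\mathbb R^n$ is open, and $e_i$ is the $i$th coordinate vector. A *tensor* is a symmetric $k$-linear map, and $T[d]:=T(d,\dots,d)$. A *form* is a homogeneous polynomial of degree $k$. The map $P\mapsto\nabla^kP$ is a linear bijection from forms to scalar-valued tensors, and $\nabla^kP[d]=k!\,P(d)$. A form on $\mathbb R^2$ may be prescribed arbitrarily at $k+1$ pairwise nonparallel vectors, and is determined by those values.

### 2.1 Generalized derivatives and directional derivatives

A function $F:X\to\mathbb R^m$ is of class $C^{k-1,1}$ if $\nabla^{k-1}F$ exists and is locally Lipschitz continuous. Then $\nabla^kF$ exists almost everywhere, is locally bounded, and agrees with the distributional derivative.

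**Definition 2.1** ([5, 10, 15]). The *generalized $k$th derivative* of $F\in C^{k-1,1}$ at $x\in X$ is
$$\partial^kF(x):=\operatorname{conv}\Big\{\lim_{j\to\infty}\nabla^kF(x_j):\ x_j\to x,\ \nabla^kF(x_j)\text{ exists}\Big\}.$$

This set is nonempty, convex and compact. For scalar functions, it is Clarke's generalized gradient when $k=1$ and the generalized Hessian when $k=2$. By the definition,
$$\operatorname{dist}\big(\nabla^kF(y),\partial^kF(x)\big)\to0\quad\text{as }y\to x\text{ through points where }\nabla^kF\text{ exists.}\tag{2.1}$$

**Definition 2.2.** Let $R_x(y):=F(x+y)-\sum_{j<k}\frac1{j!}\nabla^jF(x)[y]$. The *$k$th-order directional derivative* of $F$ at $x$ in the direction $d$ is
$$F^{(k)}(x;d):=\lim_{t\downarrow0}\frac{k!}{t^k}R_x(td),$$
when this limit exists.

### 2.2 Homogeneous functions and trigonometric interpolation

A function $\psi$ is *positively $k$-homogeneous* if $\psi(sy)=s^k\psi(y)$ for all $s\geq0$. It is *$k$-homogeneous* if this holds for all real $s$. If $\psi$ is positively $k$-homogeneous and smooth away from the origin, then $\psi\in C^{k-1,1}$ and
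$$\psi^{(k)}(0;d)=k!\,\psi(d),\qquad \partial^k\psi(0)=\operatorname{conv}\{\nabla^k\psi(y):y\ne0\}.\tag{2.2}$$

For a positively $k$-homogeneous $\psi$, Euler's identity says that inserting $v$ into one argument of $\nabla^r\psi(v)$ gives $(k-r+1)\nabla^{r-1}\psi(v)$. Hence, if $r\le k$ and $\psi$ is $C^r$ near $v$, then
$$\nabla^r\psi(v)=0\quad\Longrightarrow\quad\nabla^j\psi(v)=0\ \text{ for all }j\le r.\tag{2.3}$$

Put $u(t):=(\cos t,\sin t)$. Let $\mathcal F_k$ be the space of smooth functions $g:\mathbb R\to\mathbb R$ with $g(t+\pi)=(-1)^kg(t)$. Let $\mathcal T_k\subset\mathcal F_k$ consist of the trigonometric polynomials $P\circ u$, where $P$ is a form on $\mathbb R^2$.

**Definition 2.3.** Consider $g\in\mathcal F_k$ and nodes $\Theta=(\theta_0,\dots,\theta_k)\in\mathbb R^{k+1}$, which may repeat. The *interpolant* $L_\Theta g$ is the unique element of $\mathcal T_k$ for which
$$g(s)-L_\Theta g(s)=q_\Theta(s)\prod_{i=0}^k\sin(s-\theta_i)$$
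with $q_\Theta$ smooth. The *osculating polynomial* of $g$ at $t$ is $O_tg:=L_{(t,\dots,t)}g$.

This is Hermite interpolation with nodes counted modulo $\pi$. After a rotation, no node is congruent to $\pi/2$. Dividing by $\cos^ks$ and using $\tan s$ as the variable then gives Hermite interpolation by algebraic polynomials of degree at most $k$. Thus $L_\Theta g$ exists, is unique, and depends continuously on $\Theta$. It is also $\pi$-periodic in each node.

## 3 Constructing generalized derivatives from directional derivatives

### 3.1 Compass differences of higher order

**Definition 3.1.** A *stencil* of order $k$ is a family $v_1,\dots,v_N\in\mathbb R^n$ for which $T\mapsto(T[v_i])_i$ is a bijection from scalar-valued tensors onto $\mathbb R^N$. Given a stencil and a $C^{k-1,1}$ function $f:X\to\mathbb R$, define a tensor $\Delta_\delta f(x)$ for small $\delta>0$ by
$$\Delta_\delta f(x)[v_i]=\frac1{\delta^k}\sum_{j=0}^k(-1)^j\binom kj f\big(x+(\tfrac k2-j)\delta v_i\big),\qquad i=1,\dots,N.$$
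The *compass difference of order $k$* is $\Delta f(x):=\lim_{\delta\downarrow0}\Delta_\delta f(x)$, when this limit exists.

In the plane, a stencil is any family of $k+1$ pairwise nonparallel vectors. In $\mathbb R^n$, the *standard stencil* consists of the vectors $e_i$ when $k=1$. When $k=2$ it consists of the vectors $e_i$ and $e_i+e_j$ with $i<j$.

Define the symmetrized, rescaled remainders
$$f_{z,\delta}(y):=\frac{R_z(\delta y)+(-1)^kR_z(-\delta y)}{2\delta^k}.$$
The centered $k$th difference with unit step annihilates polynomials of degree less than $k$, is multiplied by $(-1)^k$ under reflection, and maps $t^k$ to $k!$. Therefore
$$\Delta_\delta f(z)=\Delta_1f_{z,\delta}(0),\qquad\text{and}\qquad\Delta_1\psi(0)[v_i]=k!\,\psi(v_i)\ \text{ if $\psi$ is $k$-homogeneous.}\tag{3.1}$$
If all the derivatives $f^{(k)}(x;\pm v_i)$ exist, then letting $\delta\downarrow0$ in $f_{x,\delta}(tv_i)$ shows that $\Delta f(x)$ exists, with
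$$\Delta f(x)[v_i]=\tfrac12\big(f^{(k)}(x;v_i)+(-1)^kf^{(k)}(x;-v_i)\big).\tag{3.2}$$

For $k=1$ and the standard stencil, this is the compass difference of [13]. For $k=n=2$ and the standard stencil, it is the matrix
$$\begin{bmatrix}c(e_1)&\frac12\big(c(e_1+e_2)-c(e_1)-c(e_2)\big)\\[2pt] \frac12\big(c(e_1+e_2)-c(e_1)-c(e_2)\big)&c(e_2)\end{bmatrix},\tag{3.3}$$
where $c(v):=\frac12\big(f^{(2)}(x;v)+f^{(2)}(x;-v)\big)$. In this case $\Delta_\delta f(x)$ is the usual seven-point finite-difference Hessian.

### 3.2 Interpolation on the circle

The next theorem takes the place of the mean-value theorem in [13].

**Theorem 3.2.** *For each $g\in\mathcal F_k$ and each $\Theta\in\mathbb R^{k+1}$,*
$$L_\Theta g\in\operatorname{conv}\{O_tg:t\in\mathbb R\}.$$

*Proof.* The convex hull is compact. By separation, it suffices to show that for each linear functional $\lambda$ on $\mathcal T_k$, the function $\Theta\mapsto\lambda(L_\Theta g)$ attains its minimum at a point $(t,\dots,t)$. This function is continuous and periodic in each variable, so its set $M$ of minimizers is nonempty.

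Suppose that $M$ contains no point $(t,\dots,t)$. Then each $\Theta\in M$ has the following two properties.

- (A) Its nodes are not all congruent modulo $\pi$.
- (B) The function $q_\Theta$ does not vanish identically on any open interval.

Property (B) holds because $O_tg=L_\Theta g$ for every $t$ in such an interval.

*Step 1: the effect of moving one node.* For an index $i$, put
$$\omega_i(s):=\prod_{j\ne i}\sin(s-\theta_j),\qquad r_i(s):=\sin(s-\theta_i)\,q_\Theta(s),\qquad c_i(\Theta):=\lambda(\omega_i).$$
Here $\omega_i\in\mathcal T_k$, the function $r_i$ is $\pi$-periodic, and $c_i$ is continuous in $\Theta$. Let $\Theta'$ be obtained by replacing $\theta_i$ with $t$. We have
$$g-L_\Theta g-r_i(t)\,\omega_i=\big(r_i-r_i(t)\big)\,\omega_i,$$
and $r_i-r_i(t)$ vanishes on $t+\pi\mathbb Z$. Uniqueness of the interpolant gives
$$L_{\Theta'}g=L_\Theta g+r_i(t)\,\omega_i,\qquad \sin(s-t)\,q_{\Theta'}(s)=r_i(s)-r_i(t).\tag{3.4}$$
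If $\Theta\in M$, the first identity implies that
$$c_i(\Theta)\sin(t-\theta_i)\,q_\Theta(t)\ge0\qquad\text{for all }t\in\mathbb R.\tag{3.5}$$
The left side vanishes at $t=\theta_i$, so its derivative vanishes there too. Thus
$$c_i(\Theta)\,q_\Theta(\theta_i)=0\qquad\text{for all }\Theta\in M\text{ and all }i.\tag{3.6}$$

*Step 2: for each $\Theta\in M$, some $c_j(\Theta)$ is zero.* By (A), there are nodes $\theta_i$ and $\theta_j$ that are not congruent. Multiplying the corresponding instances of (3.5) gives
$$c_i(\Theta)\,c_j(\Theta)\,\sin(t-\theta_i)\sin(t-\theta_j)\,q_\Theta(t)^2\ge0\qquad\text{for all }t.$$
The product of the sines is positive on one open interval and negative on another. By (B), it follows that $c_i(\Theta)c_j(\Theta)=0$.

*Step 3: for each $\Theta\in M$, every $c_i(\Theta)$ is zero.* Choose $j$ with $c_j(\Theta)=0$, and suppose that $c_i(\Theta)\ne0$ for some $i$. Let $\Theta_t$ be obtained by replacing $\theta_j$ with $t$. By (3.4), $\Theta_t\in M$ for every $t$.

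For $t$ near $\theta_j$, continuity gives $c_i(\Theta_t)\ne0$, and so $q_{\Theta_t}(\theta_i)=0$ by (3.6). The second identity in (3.4), used with the index $j$ at $s=\theta_i$, now gives $r_j(t)=r_j(\theta_i)$. Hence $r_j$ is constant near $\theta_j$. Since $r_j(\theta_j)=0$, this constant is zero, which contradicts (B).

By Step 3 and (3.4), any one node of a minimizer may be moved anywhere without leaving $M$. Moving the nodes in turn shows that $(0,\dots,0)\in M$, which is a contradiction. ∎

### 3.3 Functions of two variables

The first lemma transfers Theorem 3.2 to nonsmooth homogeneous functions.

**Lemma 3.3.** *Let $\psi:\mathbb R^2\to\mathbb R$ be $k$-homogeneous and of class $C^{k-1,1}$. Suppose that $\nabla^k\psi$ lies almost everywhere in a compact convex set $C$. Consider pairwise nonparallel vectors $v_i$ and integers $r_i\in\{0,\dots,k-1\}$ with $\sum_i(r_i+1)=k+1$. If a form $P$ satisfies $\nabla^{r_i}P(v_i)=\nabla^{r_i}\psi(v_i)$ for each $i$, then $\nabla^kP\in C$.*

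*Proof.* By homogeneity, assume that $v_i=u(\theta_i)$. Let $\Theta$ list each $\theta_i$ exactly $r_i+1$ times, and put $g:=\psi\circ u$. By (2.3), the derivatives of $P\circ u$ and $g$ at $\theta_i$ agree up to order $r_i$.

Let $U_\alpha$ denote rotation by $\alpha$, and let $\kappa_\eta$ be a smooth probability density supported in $[-\eta,\eta]$. Define
$$\psi_\eta(y):=\int\psi(U_\alpha y)\,\kappa_\eta(\alpha)\,d\alpha,\qquad g_\eta:=\psi_\eta\circ u.$$
Then $g_\eta$ is a mollification of $g$, so $g_\eta\in\mathcal F_k$ and $g_\eta\to g$ in $C^{k-1}$ as $\eta\downarrow0$. The function $\psi_\eta$ is $k$-homogeneous and smooth away from $0$.

A rotation by at most $\eta$ moves each tensor in $C$ by $O(\eta)$. Since $C$ is convex, there is a constant $a$, independent of $\eta$, for which
$$\operatorname{dist}(\nabla^k\psi_\eta(y),C)\le a\eta.$$
This holds almost everywhere, and hence for all $y\ne0$ by continuity.

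By (2.3) with $r=k$, the form corresponding to $O_tg_\eta$ has $k$th derivative $\nabla^k\psi_\eta(u(t))$. So, if $P_\eta$ is the form with $P_\eta\circ u=L_\Theta g_\eta$, then Theorem 3.2 gives $\operatorname{dist}(\nabla^kP_\eta,C)\le a\eta$. The interpolation data involve only derivatives of order at most $k-1$, so $P_\eta\to P$. Thus $\nabla^kP\in C$. ∎

The second lemma produces a homogeneous function from an arbitrary one by averaging over scales. The subspace $W$ is needed in Section 3.4. In the present section, $W=\{0\}$.

**Lemma 3.4.** *Consider a $C^{k-1,1}$ function $f:X\to\mathbb R$, a point $x\in X$, and a subspace $W\subset\mathbb R^n$. Let $\rho_j,\varepsilon_j\in(0,1)$ satisfy $\rho_j\to0$ and $\varepsilon_j/\rho_j\to0$. Let $\psi_j$ be the mean of $f_{z,\delta}$, where $z$ is uniformly distributed in $D_j:=\{z\in x+W:\|z-x\|\le\rho_j\}$ and, independently, $\log\delta$ is uniformly distributed in $[2\log\varepsilon_j,\log\varepsilon_j]$.*

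*Then a subsequence of $(\psi_j)$ converges locally in $C^{k-1}$ to a function $\psi\in C^{k-1,1}(\mathbb R^n)$ for which:*

- *(a) $\psi$ is $k$-homogeneous;*
- *(b) $\nabla^k\psi\in\partial^kf(x)$ almost everywhere;*
- *(c) $\nabla^k\psi$ is invariant under translations by $W$.*

*Proof.* Let $\ell$ be a Lipschitz constant for $\nabla^{k-1}f$ near $x$, and fix a ball centered at $0$. For $z$ near $x$ and small $\delta$, the function $f_{z,\delta}$ is defined on this ball and $\nabla^{k-1}f_{z,\delta}$ is $\ell$-Lipschitz there. Its derivatives of order less than $k$ vanish at $0$. The same then holds for $\psi_j$ when $j$ is large, and the Arzelà–Ascoli theorem provides the subsequence and its limit.

For (a), observe that $f_{z,\delta}(-y)=(-1)^kf_{z,\delta}(y)$, and that $f_{z,\delta}(sy)=s^kf_{z,s\delta}(y)$ for $s>0$. For fixed $s$ and $y$, shifting $\log\delta$ by $\log s$ changes the mean by $O(1/|\log\varepsilon_j|)$, which tends to zero.

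Next, let $\zeta$ be a smooth, compactly supported probability density, and put
$$a_\pm(z,\delta):=\int\zeta(y)\,\nabla^kf(z\pm\delta y)\,dy.$$
These quantities are uniformly bounded for $z$ near $x$ and small $\delta$. The mean of $\frac12(a_++a_-)$ equals $\int\zeta\,\nabla^k\psi_j$, which tends to $\int\zeta\,\nabla^k\psi$ along the subsequence. By (2.1) and convexity, this limit lies in $\partial^kf(x)$. Letting $\zeta$ concentrate at a Lebesgue point of $\nabla^k\psi$ proves (b).

Finally, translating $\zeta$ by $w\in W$ replaces $a_\pm(z,\delta)$ with $a_\pm(z\pm\delta w,\delta)$. This changes the mean over $D_j$ by $O(\varepsilon_j/\rho_j)$, which proves (c). ∎

The main result can now be stated.

**Theorem 3.5.** *Consider an open set $X\subset\mathbb R^2$, a $C^{k-1,1}$ function $f:X\to\mathbb R$, and any stencil of order $k$. Then*
$$\Delta f(x)\in\partial^kf(x)$$
*at every point $x\in X$ where $\Delta f(x)$ exists. In particular, this holds whenever the $2k+2$ directional derivatives in (3.2) exist. More generally, at every $x\in X$,*
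$$\lim_{\varepsilon\downarrow0}\ \operatorname{dist}\left(\frac1{|\log\varepsilon|}\int_{\varepsilon^2}^{\varepsilon}\Delta_\delta f(x)\,\frac{d\delta}\delta,\ \ \partial^kf(x)\right)=0.\tag{3.7}$$

*Proof.* The first claim follows from (3.7). To prove (3.7), take any sequence $\varepsilon_j\downarrow0$, and apply Lemma 3.4 with $W=\{0\}$ and $\rho_j=\sqrt{\varepsilon_j}$. By (3.1), the averages in (3.7) equal $\Delta_1\psi_j(0)$. Along a subsequence, they converge to $T:=\Delta_1\psi(0)$.

Let $P$ be the form with $\nabla^kP=T$. By (a) and (3.1), $P(v_i)=\psi(v_i)$ for each of the $k+1$ stencil vectors. By (b), Lemma 3.3 applies with $C=\partial^kf(x)$ and all $r_i=0$, so $T\in\partial^kf(x)$. Since the sequence $(\varepsilon_j)$ was arbitrary, (3.7) follows. ∎

If directional derivatives of the gradient are available, then the four compass directions are enough at second order.

**Corollary 3.6.** *Let $f$ be of class $C^{1,1}$ near $x\in\mathbb R^2$, and suppose that $G:=\nabla f$ has directional derivatives at $x$ along $\pm e_1$ and $\pm e_2$. Let $J$ be the matrix with columns $\frac12\big(G'(x;e_i)-G'(x;-e_i)\big)$. Then $\partial^2f(x)$ contains*
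$$\begin{bmatrix}J_{11}&J_{21}\\J_{21}&J_{22}\end{bmatrix},\qquad\begin{bmatrix}J_{11}&J_{12}\\J_{12}&J_{22}\end{bmatrix},\qquad\text{and}\qquad\tfrac12(J+J^{\mathsf T}).$$

*Proof.* Obtain $\psi$ from Lemma 3.4 with $W=\{0\}$. Since
$$\nabla f_{x,\delta}(e_i)=\frac{G(x+\delta e_i)-G(x-\delta e_i)}{2\delta}\to Je_i,$$
we have $\nabla\psi(e_i)=Je_i$. Euler's identity then gives $\psi(e_i)=\frac12J_{ii}$.

The quadratic form $P$ whose Hessian is the first matrix satisfies $\nabla P(e_1)=\nabla\psi(e_1)$ and $P(e_2)=\psi(e_2)$, so Lemma 3.3 applies. Exchanging the indices handles the second matrix. The third is the mean of the first two. ∎

### 3.4 Functions of more variables

A point of the plane has codimension two. The next theorem shows that this is how Theorem 3.5 carries over to $\mathbb R^n$.

**Theorem 3.7.** *Consider a stencil $(v_i)$ of order $k$ in $\mathbb R^n$ with $n\ge3$, and a surjective linear map $B:\mathbb R^n\to\mathbb R^2$ with kernel $W$. The following are equivalent.*

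- *(i) The vectors $Bv_i$ lie in a union of $k+1$ lines through the origin.*
- *(ii) For each open $X\subset\mathbb R^n$ and each $C^{k-1,1}$ function $f:X\to\mathbb R$, the set of points $x$ where $\Delta f(x)$ exists but does not belong to $\partial^kf(x)$ meets every translate of $W$ in a set of $(n-2)$-dimensional measure zero.*

*Proof.* For a tensor $S$ on $\mathbb R^2$, let $B^*S$ be the tensor on $\mathbb R^n$ with $(B^*S)[d]=S[Bd]$.

Assume (i), and fix a translate of $W$. Let $E$ be the set of its points in $X$ where $\Delta f$ exists. Since $\Delta_\delta f(z)$ is continuous in $(z,\delta)$, both $E$ and $\Delta f|_E$ are Borel. By (3.1), $\Delta_\delta f(z)$ is locally bounded in $z$, uniformly for small $\delta$. Hence almost every $x\in E$ is both a density point of $E$ and a Lebesgue point of $\mathbf 1_E\,\Delta f$, relative to the translate. Fix such an $x$.

Take $\rho_j\downarrow0$, with $D_j$ as in Lemma 3.4. By dominated convergence, we may choose $\varepsilon_j<\rho_j/j$ so that the mean over $z\in D_j$ of
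$$\mathbf 1_E(z)\sup_{0<\delta\le\varepsilon_j}\|\Delta_\delta f(z)-\Delta f(z)\|$$
is at most $1/j$. By (3.1) and the choice of $x$, we have $\Delta_1\psi_j(0)\to\Delta f(x)$. The limit $\psi$ from Lemma 3.4 therefore satisfies
$$\Delta f(x)[v_i]=k!\,\psi(v_i)\qquad\text{for each }i.\tag{3.8}$$

Choose linear coordinates $y=(y',w)\in\mathbb R^2\times\mathbb R^{n-2}$ with $By=y'$, and put $\phi(y'):=\psi(y',0)$. By (c), each distribution $\partial\psi/\partial w_l$ has vanishing $k$th derivative, and so is a polynomial. Integrating in $w$ shows that $P:=\psi-\phi\circ B$ is a polynomial. By (a), it is a form. By (b), $\nabla^k\phi$ lies almost everywhere in the compact convex set
$$C:=\{S:\nabla^kP+B^*S\in\partial^kf(x)\}.$$

Choose $k+1$ distinct lines that together contain all the vectors $Bv_i$. Let $Q$ be the form on $\mathbb R^2$ that agrees with $\phi$ on these lines. Lemma 3.3 gives $\nabla^kQ\in C$. Moreover, $P+Q\circ B$ agrees with $\psi$ at each $v_i$. Hence (3.8) yields
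$$\Delta f(x)=\nabla^kP+B^*\nabla^kQ\in\partial^kf(x),$$
which proves (ii).

Conversely, if (i) fails, then some $k+2$ of the vectors $Bv_i$ are pairwise nonparallel. Choose a $k$-homogeneous $\phi$, smooth away from $0$, that vanishes at $k+1$ of these vectors but not at the remaining one. Put $f:=\phi\circ B$.

At each $x\in W$, the compass difference exists and $\Delta f(x)[v_i]=k!\,\phi(Bv_i)$. Every element of $\partial^kf(x)$ equals $B^*S$ for some $S$. But $\Delta f(x)$ cannot be written in this way, since a form on $\mathbb R^2$ that vanishes on $k+1$ lines is zero. Thus the inclusion fails at every point of $W$. ∎

The standard stencils of orders one and two satisfy (i) whenever $B$ selects two coordinates. So, if any two variables are fixed at arbitrary values, the standard compass difference is valid for almost all values of the other variables at which it exists.

### 3.5 The number of evaluations

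Consider deterministic algorithms that choose directions $d$ one at a time, using all earlier answers, and receive $F^{(k)}(0;d)$. Call such an algorithm *correct* if it stops and returns an element of $\partial^kF(0)$ for each $C^{k-1,1}$ function $F:\mathbb R^n\to\mathbb R^m$ whose $k$th-order directional derivatives at $0$ all exist. The output may depend on the answers in any way.

**Theorem 3.8.** *For each $k\ge1$:*

- *(i) If $n=1$, then one evaluation suffices.*
- *(ii) If $n=2$ and $m=1$, then the least worst-case number of evaluations of a correct algorithm is exactly $2k+2$.*
- *(iii) In all other cases, no correct algorithm exists.*

*Proof.* For (i), Taylor's formula gives
$$F^{(k)}(0;1)=\lim_{t\downarrow0}\int_0^1k(1-s)^{k-1}\nabla^kF(st)\,ds,$$
which belongs to $\partial^kF(0)$ by (2.1).

For the other parts, fix a smooth, compactly supported function $\chi:\mathbb R\to\mathbb R$ that equals $1$ near $0$. All inputs constructed below are positively $k$-homogeneous and smooth away from $0$, so (2.2) applies to them.

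*Part (ii).* Theorem 3.5 gives the upper bound. Suppose that a correct algorithm uses at most $2k+1$ evaluations. By rescaling queries, omitting repetitions and adding unused queries, we may assume that it evaluates at exactly $2k+1$ distinct unit vectors $d_j$. Any answers $k!\,a_j$ at such vectors are produced by some admissible input.

Forms on $\mathbb R^2$ make up a space of dimension $k+1<2k+1$. So, at some step, evaluation of forms at $d_j$ is a linear combination of the earlier evaluations. Answer with $a_j=1$ at the first such step, and with $a_j=0$ at every other step. Then no form takes the value $a_j$ at $d_j$ for all $j$. Write the algorithm's output as $\nabla^kQ$, where $Q$ is a form.

*Claim.* If a line $\mathbb Rp$ contains no $d_j$ and has $k+1$ of them on one side, then $Q(d_j)=a_j$ for those $k+1$ vectors.

To prove the claim, choose coordinates in which $p=e_1$ and those vectors lie in $\{y_2>0\}$. They are pairwise nonparallel, so a unique form $P_+$ fits their data. Put $\alpha:=P_+(p)$. Let $P_-$ be the form that fits the other $k$ data and satisfies $P_-(p)=\alpha$. For $\Lambda\geq1$, define
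$$\psi_\Lambda(y):=\alpha y_1^k+\chi\Big(\frac{y_1}{\Lambda y_2}\Big)\big(P_\pm(y)-\alpha y_1^k\big)\qquad\text{when }\pm y_2>0,$$
and $\psi_\Lambda(y):=\alpha y_1^k$ when $y_2=0$. The cutoff vanishes near $\pm p$, so $\psi_\Lambda$ is smooth away from $0$. For large $\Lambda$, it fits all the data.

On the lines $y_2=\pm1$, the polynomial $P_\pm-\alpha y_1^k$ has degree at most $k-1$ in $y_1$, and the cutoff confines $y_1$ to $|y_1|=O(\Lambda)$. Apply Leibniz's rule to the $k$th derivative in $y_1$ of their product. The term with no derivative on $\chi$ vanishes. The term with $l\ge1$ derivatives on $\chi$ is $O(\Lambda^{-l}\Lambda^{l-1})$. By homogeneity,
$$\nabla^k\psi_\Lambda(y)[p]=k!\,\alpha+O(1/\Lambda)\qquad\text{uniformly for }y\ne0.$$
Correctness requires $\nabla^kQ\in\partial^k\psi_\Lambda(0)$ for all large $\Lambda$, and so $Q(p)=\alpha=P_+(p)$. The same argument applies, with the same $P_+$, to all vectors near $p$. Hence $Q=P_+$, which proves the claim.

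Now rotate an oriented line about the origin through the angle $\pi$, starting from a line that contains no $d_j$. The number of vectors $d_j$ on its left changes from some $\nu$ to $2k+1-\nu$. This number changes by one when the line passes a single $d_j$. It is unchanged when the line passes an antipodal pair. It must pass between $k$ and $k+1$, so some line contains exactly one $d_j$ and has $k$ others on each side.

Tilt this line slightly in each of the two directions, and apply the claim each time. This gives $Q(d_j)=a_j$ for all $j$, which is a contradiction.

*Part (iii).* Run a supposedly correct algorithm on $F=0$. It evaluates at finitely many directions, which may be taken to be distinct unit vectors $d_j$, and it returns $0$. It suffices to construct an input $F$ with $F(d_j)=0$ for all $j$ and $0\notin\partial^kF(0)$.

Suppose that $n\ge3$. Choose a unit vector $p$ outside every $\operatorname{span}\{d_i,d_j\}$, and put $y^\perp:=y-\langle p,y\rangle p$. The vectors $d_j^\perp$ are nonzero and lie on distinct rays. So there is a positively $k$-homogeneous function $\phi$ on $p^\perp$, smooth away from $0$, with $\phi(d_j^\perp)=-\langle p,d_j\rangle^k$. Let
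$$F_1(y):=\langle p,y\rangle^k+\chi\Big(\frac{\langle p,y\rangle}{\Lambda\|y^\perp\|}\Big)\phi(y^\perp),$$
where the last term is zero when $y^\perp=0$. Let any other components of $F$ vanish. For large $\Lambda$, we have $F(d_j)=0$ and $\nabla^kF_1(y)[p]=k!+O(\Lambda^{-k})>0$ for all $y\ne0$.

Suppose instead that $n=2$ and $m\ge2$. Consider $\Gamma(\rho u(t)):=\rho^{k+1}\gamma(t)$, where $\gamma$ is smooth and $2\pi$-periodic. Since $\nabla\Gamma(u(t))=(k+1)\gamma(t)u(t)+\gamma'(t)u'(t)$, the gradients $\nabla\Gamma(d_j)$ may be prescribed freely. Choose them so that
$$F:=\Big(y_1^k+\frac{\partial\Gamma}{\partial y_2},\ -\frac{\partial\Gamma}{\partial y_1},\ 0,\dots,0\Big)$$
vanishes at each $d_j$. Away from the origin,
$$\frac{\partial^kF_1}{\partial y_1^k}+\frac{\partial^kF_2}{\partial y_1^{k-1}\partial y_2}=k!.$$

In both cases, (2.2) shows that $0\notin\partial^kF(0)$. ∎

### 3.6 Polynomials and convex curves

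Theorem 3.2 also has the following consequences outside nonsmooth analysis.

**Corollary 3.9.**

- *(i) Let $h$ be smooth and $2\pi$-periodic, and let $l\geq1$. Each trigonometric polynomial of degree at most $l$ that interpolates $h$ at $2l+1$ distinct points of a period is a convex combination of the osculating trigonometric polynomials of $h$ of that degree.*
- *(ii) Let $G:\mathbb R\to\mathbb R$ be smooth and compactly supported. Each polynomial of degree at most $k$ that interpolates $G$ at $k+1$ distinct points is a convex combination of Taylor polynomials of $G$ of order $k$.*

*Proof.* For (i), apply Theorem 3.2 with $k=2l$ and $g(t):=h(2t)$. For (ii), apply it to $g(t):=G(\tan t)\cos^kt$, extended by zero to $\frac\pi2+\pi\mathbb Z$. The osculating polynomial at $\pi/2$ is zero, which is also the Taylor polynomial of $G$ at any point outside its support. ∎

The geometric counterpart of the first-order theorem in [13] is that a planar convex body contains the center of its bounding box. The second-order counterpart concerns circles.

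**Corollary 3.10.** *Consider a smooth closed convex curve of positive curvature, with centers of curvature $z(t)$ and radii of curvature $\rho(t)$. If a triangle circumscribed about the curve has incenter $z_*$ and inradius $\rho_*$, then*
$$(z_*,\rho_*)\in\operatorname{conv}\{(z(t),\rho(t)):t\in\mathbb R\}\subset\mathbb R^3.$$

*Proof.* Let $h(t)$ be the curve's support function at $u(t)$. The circle with center $z$ and radius $\rho$ has support function $\rho+\langle z,u(t)\rangle$, a trigonometric polynomial of degree at most one. This polynomial osculates $h$ at $t$ exactly when $\rho=h+h''$ and $z=h'u'-h''u$ there. These are the radius and center of curvature. The incircle's support function agrees with $h$ at the three outer normals of the triangle, so Corollary 3.9(i) applies. ∎

## 4 Examples

### 4.1 Counterexamples for related claims

The first example shows that the averaging in (3.7) cannot be omitted.

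**Example 4.1.** Let $k=1$ and $f(y):=\gamma(y_1+2y_2)$, where $\gamma(s):=s\cos(\frac\pi2\log_2|s|)$ and $\gamma(0):=0$. This function is Lipschitz continuous, and all its Clarke subgradients are multiples of $(1,2)$. With the standard stencil and $\delta=2\cdot16^{-j}$, however, $\Delta_\delta f(0)=(1,0)$ for every integer $j$. Thus a cluster point of divergent finite differences need not be a subgradient.

For a convex $C^{1,1}$ function of two variables, Theorem 3.5 implies that (3.3) is positive semidefinite. Even this consequence fails in three variables.

**Example 4.2.** Let $\phi(y):=\sqrt{y_1^4+y_2^4}$, which is the square of a norm and is of class $C^{1,1}$. The convex function $f(x):=\phi(x_1+x_3,x_2+x_3)$ is constant along $p:=(1,1,-1)$. For the standard stencil of order two,
$$\begin{aligned}\tfrac12\Delta f(0)[p]&=f(e_1)+f(e_2)+3f(e_3)+f(e_1+e_2)-f(e_1+e_3)-f(e_2+e_3)\\&=2+4\sqrt2-2\sqrt{17}<0.\end{aligned}$$
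The same failure occurs along the whole line $\mathbb Rp$. This agrees with Theorem 3.7, since projecting along $p$ sends the stencil to five distinct lines.

The last counterexample shows that Theorem 3.2 depends on the global behavior of the function.

**Example 4.3.** Every tangent line of $G(s):=s^2$ lies below its graph. Hence no secant through two distinct points is a convex combination of tangent lines. So Corollary 3.9(ii) fails without a condition at infinity.

### 4.2 Applications

**Example 4.4.** For the function $\phi$ of Example 4.2, formula (3.3) gives
$$\Delta\phi(0)=\begin{bmatrix}2&\sqrt2-2\\\sqrt2-2&2\end{bmatrix}.$$
Theorem 3.5 may be checked directly here. The Hessians of $\phi$ at $e_1$, $e_2$ and $(1,\pm1)$ are
$$\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}0&0\\0&2\end{bmatrix},\qquad\begin{bmatrix}2\sqrt2&\mp\sqrt2\\\mp\sqrt2&2\sqrt2\end{bmatrix}.$$
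Put $\sigma:=1/(2\sqrt2-1)$ and $\tau:=\sqrt2-1$. Then $\Delta\phi(0)$ is the convex combination of these four matrices with the positive weights $\frac{1-\sigma}2$, $\frac{1-\sigma}2$ and $\frac{\sigma\pm\tau}2$.

The next proposition treats optimal-value functions with two parameters and any number of decision variables.

**Proposition 4.5.** *Consider a nonempty closed convex set $K\subset\mathbb R^N$ with metric projection $\Pi$, a matrix $A\in\mathbb R^{N\times2}$, a vector $b\in\mathbb R^N$, and the function*
$$f(x):=\min\{\tfrac12\|Ax+b-y\|^2:y\in K\}.$$
*If $\Pi$ is directionally differentiable at $z:=Ax+b$, then $\partial^2f(x)$ contains the matrix (3.3) formed from*
$$c(v)=\|Av\|^2-\tfrac12\big\langle Av,\ \Pi'(z;Av)-\Pi'(z;-Av)\big\rangle.$$

*Proof.* The gradient $\nabla f(x)=A^{\mathsf T}(z-\Pi(z))$ is Lipschitz continuous. As $t\downarrow0$,
$$\langle\nabla f(x+td)-\nabla f(x),d\rangle=t\,\langle Ad,\ Ad-\Pi'(z;Ad)\rangle+o(t).$$
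Integrating in $t$ gives $f^{(2)}(x;d)=\langle Ad,\ Ad-\Pi'(z;Ad)\rangle$, and Theorem 3.5 applies. ∎

The hypothesis on $\Pi$ holds at every point if $K$ is polyhedral, or more generally second-order regular [4]. The proposition needs neither strict complementarity nor a description of the smooth pieces of $f$.

## 5 Conclusion

The compass difference of Khan and Yuan is the first member of a family of formulas, one for each order of differentiation. In two variables, the formula of order $k$ returns an element of the generalized $k$th derivative from $2k+2$ directional derivatives, and this number is optimal. In more variables, it remains valid almost everywhere on exactly those subspaces of codimension two along which the stencil projects into $k+1$ lines.

These results concern exact derivatives and limits of finite differences, and give no error bound at a fixed step size. The lower bound $2k+2$ also uses nonconvex inputs. Whether convexity allows a generalized Hessian to be found from fewer than six evaluations is left open.
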